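\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sparse Bernoulli Means: An Entropy Minimization Approach to Distributed Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rTop-$k$ method for sparsifying stochastic gradients was derived by Barnes, Inan, Isik and \"Ozg\"ur from a distributed estimation problem. Each of $n$ nodes observes $d$ independent Bernoulli variables whose means sum to at most $s$, and sends $k$ bits to a central processor. Their main theorem states that the worst case squared error in estimating the means is at least of order $\max\{s^2\log(d/s)/(nk),\,s/n\}$. Its proof combines sub-Gaussian estimates for the score, a bound on the Fisher information of quantized samples, and the van Trees inequality. We give a short, self-contained proof that needs none of these tools and no strong data processing inequality. We choose the parameter that minimizes the entropy of the messages plus a penalty. Minimality alone implies that the messages reveal little about a random perturbation of this parameter.
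\end{abstract}

\section{Introduction}

When a large model is trained on many nodes, sending the gradients can cost more than computing them. A common remedy is to send only a few entries of each gradient. To decide which ones, Barnes, Inan, Isik and \"Ozg\"ur \cite{rtopk} modeled the locations of the large entries as a sparse product Bernoulli vector. They showed that reporting a random subset of these locations is minimax optimal up to logarithmic factors, and this led them to the rTop-$k$ algorithm.

The difficult half of their result is the lower bound, whose proof has four ingredients. First, the $\Psi_2$-Orlicz norm of the score of a Bernoulli variable with small mean is estimated. Second, a theorem on sums of independent sub-Gaussian variables extends the estimate to all directions. Third, a theorem of Barnes, Han and \"Ozg\"ur \cite{fisher} turns this into a bound on the Fisher information of any $k$-bit message. Fourth, the van Trees inequality with a smooth prior gives a bound on the risk.

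Several other frameworks apply to problems of this kind. The third step can be carried out through mutual information \cite{mutual}, and the fourth can be replaced by testing on a hypercube \cite{geometric,unified}. Both variants still use sub-Gaussianity to obtain a linear dependence on $k$. One can also establish a strong data processing inequality for one coordinate and then extend it to many \cite{zhang,braverman,xu}. The recent short proofs of Feldman, Lyu and Talwar \cite{feldman}, on memorization in Bernoulli mean estimation, obtain such an inequality from the Gaussian one. All of these methods fix the prior in advance. They therefore need a contraction estimate, which says that \emph{every} encoder loses most of its information under that prior.

A minimax bound asks for less, since the prior may depend on the encoders. We use this freedom to avoid the contraction estimate altogether. The information that the messages carry about a random perturbation of the parameter is at most the average decrease in their entropy under that perturbation. At a minimizer of the entropy plus a penalty, this decrease is at most the average increase in the penalty. We choose a penalty for which that increase is bounded by expanding a square.

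This paper makes two contributions:
\begin{itemize}
\item We prove the lower bound of \cite{rtopk} in full, including the factor $\log(d/s)$ and the centralized term. The only information inequalities used are subadditivity of entropy and quadratic bounds on the entropy of a single bit.
\item We include a short proof of the accompanying upper bound, so that the near optimality of subsampling can be checked without consulting any other source.
\end{itemize}

\section{Approach and Main Results}

\subsection{Distributed Estimation in the Sparse Bernoulli Model}

Let $n,k,d$ be positive integers and let $s>0$. The samples are
\begin{equation}\label{eq:model}
X_1,\ldots,X_n\overset{\text{i.i.d.}}{\sim}P_\theta=\prod_{j=1}^d\mathrm{Bern}(\theta_j),
\end{equation}
and the unknown parameter belongs to
$$
\Theta=\Big\{\theta\in[0,1]^d:\ \sum_{j=1}^d\theta_j\le s\Big\}.
$$
As in \cite{rtopk}, the nodes act independently. Node $i$ applies a possibly randomized encoder $\Pi_i$ to $X_i$ and obtains a message $M_i\in\{0,1\}^k$. An estimator $\hat\theta$ is a function of $M=(M_1,\ldots,M_n)$. The worst case risk of such a scheme is
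$$
R=\sup_{\theta\in\Theta}\E_\theta\|\hat\theta(M)-\theta\|_2^2 .
$$
We write $\log$ for the binary logarithm and $\ln$ for the natural one. Entropies are in nats.

\subsection{Theoretical Results and Discussion}

The following are Theorems 1 and 2 of \cite{rtopk}, with explicit constants that we have not optimized.

\begin{thm}[Upper bound]\label{thm:ub}
If $d\ge2$ and $2\log d\le k\le s\log d$, then some scheme for the model \eqref{eq:model} has
$$
R\le \frac{6s^2\log d}{nk}.
$$
\end{thm}

The proof is in Section~\ref{sec:ub}. It uses the subsampling scheme of \cite{rtopk}, except that we sample with replacement, as in Maurey's empirical method \cite{maurey}. This shortens the variance calculation. Our main concern is the converse.

\begin{thm}[Lower bound]\label{thm:lb}
If $s\le d/2$ and $nk\ge d\log\frac ds$, then every scheme for the model \eqref{eq:model} has
$$
R\ge 2^{-15}\max\left\{\frac{s^2\log\frac ds}{nk},\ \min\Big\{\frac sn,\,s^2\Big\}\right\}.
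$$
\end{thm}

For $s\ge1/n$, and in particular for every sparsity level $s\ge1$, the second term is $s/n$, exactly as in \cite{rtopk}. For smaller $s$ the minimum is necessary, because the estimator $\hat\theta=0$ has $R\le s^2$. The base of the logarithm affects only the constant, since messages can be padded to a constant multiple of their length.

The proof is in Section~\ref{sec:lb}, and the idea behind it is as follows. The entropy of $M$, as a function of $\theta$, has a range of at most $nk$ bits. Among parameters with total mass of order $s$, the quantity $\|\theta\|_2^2$ ranges from order $s^2/d$ to order $s$, so its logarithm has a range of about $\log(d/s)$. We should therefore find a parameter at which the entropy falls by at most $nk/\log(d/s)$ per unit increase in $\ln\|\theta\|_2^2$. This comparison of ranges produces the logarithm that \cite{rtopk} obtains from an Orlicz norm.

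The ingredients have precedents. Perturbing by independent signs goes back to Assouad \cite{assouad}. Lemma~\ref{lem:entropy} below is a weighted form of the standard reduction from risk to the sum of the mutual informations of the messages; see \cite{zhang,xu}. Comparing a penalized minimizer with its neighbors is familiar from Ekeland's variational principle \cite{ekeland}. The observation that a bounded entropy cannot keep decreasing also drives correlation rounding \cite{rounding}, and concavity of information in the input distribution is central to \cite{ma}. What appears to be new is the use of the entropy of the messages to select the prior, in place of a contraction estimate.

Our argument uses the independence of the encoders, which is part of the model in \cite{rtopk}. The methods of \cite{fisher,unified} also cover interactive protocols, which we do not address.

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

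Let $m=\lfloor k/\log d\rfloor-1$. Since $k/\log d\ge2$, we have $m\ge1$ and $m\ge k/(3\log d)$. Node $i$ computes $N_i=\|X_i\|_1$ and forms a vector $Y_i$ as follows:
\begin{itemize}
\item[(i)] If $N_i\in\{0,d\}$, then $Y_i=X_i$.
\item[(ii)] Otherwise, it draws $J_1,\ldots,J_m$ independently and uniformly from the support of $X_i$, and sets $Y_i=\frac{N_i}{m}\sum_{l=1}^m e_{J_l}$, where $e_j$ is the $j$th standard basis vector.
\end{itemize}
There are at most $2+(d-1)d^m\le d^{m+1}\le2^k$ possible values of $Y_i$, so the node can send it. The estimator is $\hat\theta=\frac1n\sum_iY_i$.

In case (ii), given $X_i$, the vector $Y_i$ is an average of $m$ independent vectors with mean $X_i$ and norm $N_i$. Hence in both cases $\E[Y_i|X_i]=X_i$ and $\E[\|Y_i-X_i\|_2^2\,|\,X_i]\le N_i^2/m$. The mean and the variance of $N_i$ are at most $s$, so
\begin{align*}
\E\|Y_i-\theta\|_2^2&=\E\|X_i-\theta\|_2^2+\E\|Y_i-X_i\|_2^2\\
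&\le s+\frac{s^2+s}{m}\le\frac{6s^2\log d}{k},
\end{align*}
where the last step uses $s\ge k/\log d\ge2$. The $Y_i$ are independent with mean $\theta$, so averaging them divides this error by $n$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

Fix the encoders and the estimator. For $\theta\in[0,1]^d$, let
$$
F(\theta)=H_\theta(M)=\sum_{i=1}^nH_\theta(M_i)
$$
be the entropy of the messages when the samples are drawn from $P_\theta$. Then $0\le F\le nk\ln2$. The message probabilities are polynomials in $\theta$, so $F$ is continuous.

\begin{lem}\label{lem:entropy}
Let $V$ be uniform on $\{-1,1\}^d$, and put $\xi_j=\theta_j+\delta_jV_j$, where $\theta$ and $\delta$ are fixed vectors such that $\xi$ always lies in $\Theta$. Let $\Delta=F(\theta)-\E F(\xi)$. Then $\Delta\ge0$ and
$$
R\ge\sum_j\delta_j^2-\Big(2\Delta\sum_j\delta_j^4\Big)^{1/2}.
$$
\end{lem}

\begin{proof}
Draw $V$, and then draw the samples from $P_\xi$. After averaging over $V$, a single sample $X_i$ has independent coordinates with means $\theta_j$, so its law is $P_\theta$. Thus $H(M)\le\sum_iH(M_i)=F(\theta)$. Since $H(M|V)=\E F(\xi)$, we get $I(V;M)\le\Delta$.

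A random sign with mean $t$ has entropy at most $\ln2-t^2/2$, because this entropy is even in $t$ and has second derivative $-1/(1-t^2)\le-1$. With $u_j=\E\big[(\E[V_j|M])^2\big]\in[0,1]$, this gives
$$
\frac12\sum_ju_j\le d\ln2-\sum_jH(V_j|M)\le I(V;M)\le\Delta .
$$
The conditional mean minimizes squared error, so
$$
R\ge\E\|\hat\theta-\xi\|_2^2\ge\sum_j\delta_j^2(1-u_j).
$$
Now apply the Cauchy--Schwarz inequality to $\sum_j\delta_j^2u_j$, using $\sum_ju_j^2\le\sum_ju_j\le2\Delta$.
\end{proof}

\subsection{The Communication Term}

Suppose that $s\ge1$. Set $\lambda=nk/\log\frac ds$, so that $\lambda\ge d$ by hypothesis, and define the strictly positive function
$$
\Phi(x)=\|x\|_2^2+4\Big(\sum_jx_j-\frac s4\Big)^2 .
$$
Let $\theta$ be a minimizer of $F+\lambda\ln\Phi$ on $[0,1]^d$. We use its minimality twice.

First, compare $\theta$ with the point whose coordinates all equal $s/(4d)$. At that point $\Phi=s^2/(16d)$ and $F\le nk\ln2=\lambda\ln\frac ds$. Since $F(\theta)\ge0$, it follows that
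$$
\Phi(\theta)\le\frac ds\cdot\frac{s^2}{16d}=\frac{s}{16}.
$$
As $\sqrt s\le s$, the two terms of $\Phi$ give
\begin{equation}\label{eq:location}
\|\theta\|_2^2\le\frac s{16},\qquad \frac s8\le\sum_j\theta_j\le\frac{3s}8 .
\end{equation}

Now put $\varepsilon=s/(800\lambda)$, and define $\xi$ as in Lemma~\ref{lem:entropy} with
$$
\delta_j=\begin{cases}\sqrt{\varepsilon\theta_j(1-\theta_j)}&\text{if }\theta_j(1-\theta_j)\ge\varepsilon,\\ 0&\text{otherwise.}\end{cases}
$$
Then $\delta_j\le\theta_j(1-\theta_j)$, so $0\le\xi_j\le\min\{1,2\theta_j\}$, and $\xi\in\Theta$ by \eqref{eq:location}. Also, by \eqref{eq:location} and $d\varepsilon\le s/800$, the total variance $D=\sum_j\delta_j^2$ satisfies
\begin{equation}\label{eq:variance}
D\ge\varepsilon\Big(\sum_j\theta_j-\|\theta\|_2^2-d\varepsilon\Big)\ge\frac{\varepsilon s}{20}.
\end{equation}

Second, compare $\theta$ with $\xi$. Expanding the squares shows that $\E\Phi(\xi)=\Phi(\theta)+5D$. Minimality and $\ln x\le x-1$ then give
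$$
\Delta=F(\theta)-\E F(\xi)\le\lambda\,\E\ln\frac{\Phi(\xi)}{\Phi(\theta)}\le\frac{5\lambda D}{\Phi(\theta)} .
$$
Since $\sum_j\delta_j^4\le\varepsilon^2\|\theta\|_2^2\le\varepsilon^2\Phi(\theta)$, we obtain
$$
2\Delta\sum_j\delta_j^4\le10\lambda\varepsilon^2D=\frac{\varepsilon sD}{80}\le\frac{D^2}{4},
$$
where the last step is \eqref{eq:variance}. Lemma~\ref{lem:entropy} now yields
\begin{equation}\label{eq:comm}
R\ge\frac D2\ge\frac{\varepsilon s}{40}=\frac{s^2\log\frac ds}{32000\,nk}.
\end{equation}

\subsection{The Centralized Term}

This term is classical, and it follows from the same lemma for every $0<s\le d/2$. Replacing $\hat\theta$ by $\E[\hat\theta|X_1,\ldots,X_n]$ does not increase the risk, and Lemma~\ref{lem:entropy} holds for messages of any length. We may therefore take $M_i=X_i$.

Let $a=\lceil s\rceil\le d$, $p=s/(2a)\le1/2$ and $\eta^2=\min\{p^2,p/(16n)\}$. Take $(\theta_j,\delta_j)=(p,\eta)$ for $j\le a$, and $(0,0)$ otherwise. Then $\xi\in\Theta$, and $\ln x\le x-1$ gives
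\begin{align*}
\Delta&=na\,\E\Big[\xi_1\ln\frac{\xi_1}{p}+(1-\xi_1)\ln\frac{1-\xi_1}{1-p}\Big]\\
&\le\frac{na\eta^2}{p(1-p)}\le\frac a8 .
\end{align*}
By Lemma~\ref{lem:entropy} and $p\ge\min\{s/2,1/4\}$,
\begin{equation}\label{eq:central}
R\ge\frac{a\eta^2}2=\frac s4\min\Big\{p,\frac1{16n}\Big\}\ge\frac1{64}\min\Big\{\frac sn,s^2\Big\}.
\end{equation}
Together, \eqref{eq:comm} and \eqref{eq:central} prove the theorem for $s\ge1$.

\subsection{The Case $s<1$}

A node can turn a sample from $P_\theta$ into a sample from $P_{s\theta}$ by keeping each nonzero entry independently with probability $s$. Running the given scheme on these samples and dividing its output by $s$ produces a scheme for sparsity level $1$ with risk at most $R/s^2$. Since $nk\ge d\log d$, the bound \eqref{eq:comm} gives
$$
\frac{s^2\log d}{nk}\le32000R
$$
when $d\ge2$, and this is trivial when $d=1$. Moreover, $nk\ge\log\frac1s$ and $s\log\frac1s\le1\le k$, so \eqref{eq:central} gives
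$$
\frac{s^2\log\frac1s}{nk}\le\min\Big\{\frac sn,s^2\Big\}\le64R .
$$
Adding the last two displays shows that $s^2\log\frac ds/(nk)\le2^{15}R$. With \eqref{eq:central}, this completes the proof. \qed

\end{document}
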